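# Functional Uncertainty without Admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backofen's rule system for functional uncertainty works on clauses with path variables, path concatenation, and constraints for path equality, prefix, divergence and regular restriction. It handles only *admissible* clauses, in which, among other things, a path variable labels a single edge. Its controls must keep every derivation inside this class. We ask what happens for arbitrary clauses, and show that their satisfiability over feature structures, with cycles allowed, is PSPACE-complete. The same holds for Boolean combinations of the constraints, with all variables read existentially. The lower bound already holds for the input clauses of Backofen's algorithm, so the worst-case complexity is the same with and without admissibility.

## 1 Introduction

In LFG, a long distance dependency is described by a functional uncertainty constraint $xLy$, which states that some path in the regular language $L$ leads from $x$ to $y$. Backofen [2, 3] gives this path a name and writes $x[\mu]y\land\mu\mathbin{\dot\in}L$. Once a path has a name, it can be used twice. Take the sentence *This book, Ann bought and Bill read*, with conjuncts $s_1$ and $s_2$. The clause

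$$s[\mathit{topic}]x\;\land\; s_1[\mu]x\;\land\; s_2[\mu]x\;\land\;\mu\mathbin{\dot\in}\mathit{comp}^*\mathit{obj}$$

says that the topic is reached by the same path in both. It belongs to the language of [3], but the algorithm given there does not apply to it.

Kaplan and Maxwell [10] decided satisfiability of constraints $xLy$ under an acyclicity condition, and Backofen [2] removed that condition. In [3], both methods become controls on one set of rules. These rules need admissible clauses. This excludes path variables shared between edges, concatenation inside equality and prefix constraints, and comparisons of paths that start at different nodes. Even the system's own rules leave the class if they are applied without control.

Arbitrary clauses are considerably more expressive. Their path constraints alone include word equations with regular constraints, which are PSPACE-complete [7, 18]. Their cycles impose arithmetic conditions on the solutions of these equations. For example, if $\mu$ and $\nu$ denote powers of a feature $f$, and $A,B$ are different sorts, then

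$$x[\mu]x\land x[\nu]x\land x[f]y\land Ax\land By$$

has a model exactly when $\gcd(|\mu|,|\nu|)>1$. The dual problem asks for paths that force nodes to coincide, and is known as monadic simultaneous rigid E-unification. It encodes existential arithmetic with divisibility [6], which is NEXP-complete [4]. We know of no published decision procedure for arbitrary clauses.

We show that they can be solved in polynomial space. The algorithm has one rule, which splits a problem into a problem about blocks of features and a problem about sequences of blocks. A control ensures that linearly many applications suffice. To keep the resulting problems small, we first show that a model can be rebuilt so that it has no very high powers and no very long parts that the equations leave undetermined.

Several ideas are borrowed. From work on word equations come the exponent of periodicity [13], occurrences of factors across cuts [19], free intervals [7], factorizations determined by context [18], and the treatment of maximal powers of a letter [9]. We also use folding [24], string attractors [11], and the analysis of divisibility one prime at a time [5, 8, 15]. The new difficulty is that a feature structure acts as an automaton which is itself unknown and may be as large as the solution.

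Section 2 fixes the language and lists the results we quote. Section 3 introduces normal forms, and Section 4 the splitting rule. Sections 5 and 6 rebuild the model. Section 7 gives the control and proves the theorem.

## 2 Preliminaries

We use the language of [3]. There are sorts $A,B,\dots$, first-order variables $x,y,\dots$, path variables $\mu,\nu,\dots$ and a finite set $F$ of features, which is part of the input. A *path term* is a non-empty concatenation of features and path variables. The constraints are

$$Ax,\quad x\doteq y,\quad x[p]y,\quad p\mathbin{\dot\in}L,\quad p\doteq p',\quad p\mathbin{\dot\prec}p',\quad p\mathbin{\dot\amalg}p',$$

where $p,p'$ are path terms and $L$ is given by a regular expression or a nondeterministic automaton. A *clause* is a conjunction of constraints.

An interpretation makes features partial functions and sorts disjoint sets. Path variables denote words in $F^+$, and $x[p]y$ holds if following $p$ from $x$ leads to $y$. The last two constraints mean that $p$ is a proper prefix of $p'$, and that neither is a prefix of the other.

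A *gap* of a word is a position between letters or at an end. It is *inner* if it is not at an end. A word is *$E$-bounded* if each non-empty factor is at most $E$ times as long as its least period. Two words are *prefix-comparable* if one is a prefix of the other, and *suffix-comparable* is defined likewise.

A pair $(u,v)$ is *$d$-critical* if every non-empty word that is suffix-comparable with $u$ and prefix-comparable with $v$ has length at least $d$. If moreover $|u|=|v|=d$, the pair is a *marker of radius $d$*.

We use the theorem of Fine and Wilf, and the facts that a primitive word has exactly one Lyndon conjugate and that Lyndon words are unbordered [16]. In particular, $(z,z)$ is a marker for every Lyndon word $z$. We also need the following results.

- **F1.** Satisfiability of Boolean combinations of word equations and regular constraints, given by nondeterministic automata, is in PSPACE [7, Theorem 4].
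- **F2.** A non-empty word with least period $\pi$ can be written as $uv$, with $v$ non-empty and $(u,v)$ $\pi$-critical. This is the critical factorization theorem [16].
- **F3.** Every Boolean $n\times n$ matrix $X$ satisfies $X^k=X^{k+n!}$ for $k\ge n^2$ [23].
- **F4.** Every solution of an integer system $A\mathbf x=\mathbf b$ in natural numbers has the form $\mathbf x_0+P\mathbf y$. Here $\mathbf x_0,P,\mathbf y$ have natural entries, $A\mathbf x_0=\mathbf b$, $AP=0$, and $\mathbf x_0$ and $P$ have size polynomial in that of the system [22, Section 17.1].
- **F5.** A word of length $\ell$ that has at most $\delta j$ different factors of length $j$, for every $j\ge1$, is generated by a straight-line program of size polynomial in $\delta$ and $\log\ell$ [12, 20, 21].

**Lemma 1.** *Every $E$-bounded word of length $(E+2)d$ has a factor $uv$ such that $(u,v)$ is a marker of radius $d$.*

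*Proof.* The middle $Ed$ letters have least period at least $d$. Apply F2 to them, and take $d$ letters on each side of the resulting gap. ∎

## 3 Normal Clauses, Witnesses, and Systems

The disjoint union of automata for the path restrictions defines a homomorphism $\rho$ from words to Boolean matrices. We call $\rho(w)$ the *type* of $w$. It determines which restrictions $w$ satisfies.

A *normal clause* consists of constraints $x[\mu]y$, equations $\mu=\nu\nu'$, and a prescribed type $\rho_\mu$ for each path variable. Its first-order variables must denote pairwise different elements.

**Lemma 2.** *Satisfiability of Boolean combinations of constraints reduces in nondeterministic polynomial time to satisfiability of normal clauses.*

*Proof.* Guess the truth values of the constraints. Any two paths are equal, diverge, or have one as a proper prefix of the other. A negated relation between paths can therefore be replaced by a guessed positive one.

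Write $p\mathbin{\dot\prec}p'$ as $p'=p\nu$. Write $p\mathbin{\dot\amalg}p'$ as $p=\delta f\nu\land p'=\delta g\nu'$, guessing features $f\ne g$ and which of the new variables $\delta,\nu,\nu'$ are absent.

Adding an absorbing element to an interpretation makes all features total and changes the truth of no constraint. So $\neg x[p]y$ can be replaced by $x[p]y'\land y'\ne y$, with $y'$ new. Guess which first-order variables are equal, and identify them. The equality and sort literals can now be checked for clashes and dropped.

Finally, replace each feature $f$ in a path term by a variable restricted to $\{f\}$. Name all subterms by variables, and identify path variables that are equated. Guess the types and check the restriction literals on them. ∎

Fix a normal clause. Let $n\ge2$ bound its numbers of variables, constraints and features, as well as the dimension of the matrices. Put $m=6n$. We call a number *exponential* if it is at most $2^{n^{O(1)}}$.

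A *graph* is a finite directed multigraph whose edges are labelled by non-empty words. We view it as an automaton. Its states are the vertices and the inner gaps of the labels, and the latter are called *inner states*. A *run on $w$* reads $w$ from one state to another. The graph is *deterministic* if edges with the same source have labels with different first letters. In that case $q\cdot w$ denotes the end of the run on $w$ from $q$, if there is one.

**Lemma 3 (Spacing).** *Let $(u,v)$ be $d$-critical. Two different gaps of a word, each preceded by $u$ and followed by $v$, are at least $d$ apart. So are two different inner states of one edge, if at each of them a run on $u$ ends and a run on $v$ begins.*

*Proof.* The word between them is suffix-comparable with $u$ and prefix-comparable with $v$. ∎

A *witness* $(\sigma,G)$ consists of

1. an assignment $\sigma$ of non-empty words, called *values*, that satisfies the equations and types, and
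2. a deterministic graph $G$ that has the first-order variables as distinct vertices, and has a run on $\sigma(\mu)$ from $x$ to $y$ for each constraint $x[\mu]y$.

The states of a witness form a model. A witness is *small* if it has at most $m$ vertices and $m$ edges. It is *trim* if every edge lies on one of the runs in item 2.

**Lemma 4.** *The path valuation of any model is part of a small trim witness.*

*Proof.* Join $x$ to $y$ by a fresh chain spelling $\sigma(\mu)$, for each $x[\mu]y$. While two transitions have the same source and letter, identify them and their targets. The map to the given model survives each step, so the first-order variables remain distinct.

The number of transitions minus the number of states is at most $n$ initially, and never increases. Only first-order variables can have in-degree or out-degree zero. Hence at most $2n$ states have out-degree above one, and at most $2n$ have in-degree above one. Take these states and the first-order variables as vertices. There are at most $5n$ of them, and so there are at most $6n$ edges. ∎

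The algorithm guesses the shape of a small witness and leaves its labels unknown. We describe this situation by a *system*, which consists of

1. an alphabet and a set of variables, with a type for every letter and every variable,
2. word equations,
3. a directed multigraph, each edge of which is *open* or is labelled by one letter, and
4. *demands* $q[\mu]q'$, where $q,q'$ are vertices.

A *solution* assigns words, possibly empty, to the variables and non-empty labels to the open edges. It must satisfy the equations and types, and admit a run for each demand. Determinism is not required. A system is *flat* if each equation has the form $\mu=U$, with at most two occurrences of variables in $U$. A witness solves a flat system in which all edges are open.

## 4 The Splitting Rule

The rule (Split) replaces a flat system $S$ by a *lower system* $S_\downarrow$ over the same alphabet and a flat *upper system* $S^\uparrow$ over a new alphabet. It makes the following nondeterministic choices.

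**Sp1.** Choose a finite set $C$ with types. Its elements are the letters of $S^\uparrow$. They are also variables of $S_\downarrow$, where they must receive non-empty values.

**Sp2.** Each variable $\mu$ is either *kept* as a variable of $S_\downarrow$ or *split* into $\mu^-\hat\mu\mu^+$. Here $\hat\mu$ belongs to $S^\uparrow$, and $\mu^-,\mu^+$ belong to $S_\downarrow$. Their types are chosen with product $\rho_\mu$.

**Sp3.** Consider an equation $\mu=U$. If $\mu$ is kept, all variables of $U$ must be kept, and the equation goes to $S_\downarrow$. Otherwise, splitting turns $U$ into $U_0\hat\nu_1U_1\cdots\hat\nu_kU_k$, where $k\le2$. Choose $J_0,\dots,J_k\in C^*$. The upper system receives $\hat\mu=J_0\hat\nu_1J_1\cdots\hat\nu_kJ_k$. The lower system receives

$$U_0=\mu^-J_0,\qquad U_i=J_i\ \ (0<i<k),\qquad U_k=J_k\mu^+,$$

or the single equation $U_0=\mu^-J_0\mu^+$ if $k=0$.

**Sp4.** Subdivide each open edge into open edges by new vertices. Among its parts, designate at most one as its *core*, and require both ends of a core to be new. Both systems have all the vertices. The cores are the open edges of $S^\uparrow$, and all other edges go to $S_\downarrow$. Choose letter edges $(q,c,q')$ for $S^\uparrow$, and add the demand $q[c]q'$ to $S_\downarrow$ for each of them.

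**Sp5.** A demand $q[\mu]q'$ goes to $S_\downarrow$ if $\mu$ is kept. Otherwise choose vertices $r,r'$. Then $S^\uparrow$ receives $r[\hat\mu]r'$, and $S_\downarrow$ receives $q[\mu^-]r$ and $r'[\mu^+]q'$.

**Lemma 5 (Soundness).** *Let $h$ satisfy the equations and types of $S_\downarrow$, and satisfy its demands in some graph $H$ that contains its vertices. Let $\hat\sigma$ solve $S^\uparrow$, possibly after the cores have been given other targets. Put*

$$\sigma(\mu)=h(\mu)\quad\text{or}\quad\sigma(\mu)=h(\mu^-)\,h(\hat\sigma(\hat\mu))\,h(\mu^+),$$

*according as $\mu$ is kept or split. Then $\sigma$ satisfies the equations and types of $S$. It satisfies the demands of $S$ in $H$ extended by the cores, where a core $e$ is labelled $h(\hat\sigma(e))$. In particular, $S$ is solvable if both new systems are.*

*Proof.* Types are preserved by Sp1 and Sp2. For an equation, apply $h$ to the upper equation of Sp3 and substitute the lower ones. For a demand, replace each letter edge of the upper run by the run that Sp4 demands, and add the two runs of Sp5. The last claim follows by undoing the subdivision. ∎

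Conversely, take a solution $\sigma$ of $S$ with a chosen run for each demand, and a set $\mathcal P$ of $p$ markers of a common radius $d$. A gap of a word is *marked* if it has $d$ letters on each side and these form a pair in $\mathcal P$. The factor between two consecutive marked gaps is a *block*. In an occurrence of $w$ inside a longer word, gaps at distance at least $d$ from both ends of $w$ are marked exactly as they are in $w$.

The *induced splitting* is defined as follows.

- $C$ is the set of blocks of the values and of the labels, with their actual types.
- A variable is split if its value has a marked gap. Then $\mu^-$ is the part before the first marked gap, $\mu^+$ is the part after the last, and $\hat\mu$ is the sequence of blocks.
- An open edge is subdivided at the first and last marked gaps of its label, if there are any. If these differ, the part between them is the core. The edge is also subdivided at each inner state, less than $d$ from an end, at which a chosen run has a marked gap.

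**Lemma 6 (Completeness).** *These choices extend to an application of (Split) in which both systems are solved by the words just described. No value or label of the lower solution has a marked gap. Each open edge receives at most $2p+2$ new vertices, and each upper equation has at most $4p+2$ more letters than the equation it comes from.*

*Proof.* In an equation $\mu=U$, the block sequence of each split variable of $U$ is a segment of the block sequence of $\mu$. The remaining blocks form the $J_i$. The first letter of such a block is a letter of $U$ or lies in some $\sigma(\nu)$. In the second case, the block starts at the last marked gap of $\sigma(\nu)$ or less than $d$ from an end of $\sigma(\nu)$. By Lemma 3 this gives at most $2p+1$ blocks for each occurrence of a variable. Lemma 3 also gives the bound on new vertices.

A chosen run traverses old edges completely. So each of its marked gaps lies at a vertex of the subdivided graph or at a marked gap inside a core. The run therefore consists of an initial part, a sequence of cores and single blocks, and a final part. The parts other than cores lead from vertex to vertex and avoid the cores. They supply the letter edges of Sp4 and the vertices of Sp5.

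Finally, a marked gap of a lower word would be marked in the value or label from which that word was cut, contrary to the construction. ∎

## 5 Generating bounded witnesses

We first remove high powers. For word equations alone, this is done by taking a small solution of a linear system. Here the lengths of cycles enter as unknown moduli. They can be made small too, because we only have to preserve which congruences hold and which fail.

**Lemma 7.** *Let $\mathbf x$ be a natural solution of $A\mathbf x=\mathbf b$, let $\Phi$ be a finite set of integer affine forms, and let $\Omega,c_1,\dots,c_t\ge1$. There are a natural solution $\mathbf x'$ and $c'_1,\dots,c'_t\ge1$ such that, for all $i$ and all $\varphi\in\Phi$,*

$$c_i'\mid\varphi(\mathbf x')\iff c_i\mid\varphi(\mathbf x),\qquad\text{and}\qquad\gcd(c_i',\Omega)\mid c_i.$$

*Their bit length is polynomial in $t$ and the sizes of $A,\mathbf b,\Phi,\Omega$. If $t=0$, one can take $\mathbf x'\le\mathbf x$ componentwise.*

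*Proof.* Write $\mathbf x=\mathbf x_0+P\mathbf y$ by F4, with $\mathbf y\in\mathbb N^r$. For $t=0$, take $\mathbf x_0$.

Otherwise, let $\Psi$ consist of the forms $\varphi(\mathbf x_0+PY)$, homogenized by a variable $Y_0$, and the coordinate forms $Y_0,\dots,Y_r$. Let $\Delta\ge1$ bound the absolute values of the minors of their coefficient matrix. Over any basis $\psi_0,\dots,\psi_r$ taken from $\Psi$, each member of $\Psi$ has coefficients $n_k/\delta$ with integers $|n_k|,|\delta|\le\Delta$. Put $B=\max(\Omega,(\Delta+1)^{r+1})$.

For each pair with $c_i\nmid\varphi(\mathbf x)$, select a prime $\ell$ with $v_\ell(\varphi(\mathbf x))<v_\ell(c_i)$, where $v_\ell$ is the $\ell$-adic valuation. For each selected $\ell$, we find a prime $\ell'$, polynomially bounded numbers $a_i$, and a rational point $\eta$. They will satisfy $v_{\ell'}(\eta_0)=0$, $v_{\ell'}(\eta_j)\ge0$ for all $j$, and

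$$v_{\ell'}(\psi(\eta))\ge a_i\iff v_\ell(\psi(1,\mathbf y))\ge v_\ell(c_i)\qquad(\psi\in\Psi).\tag{$*$}$$

We always choose a basis greedily, in order of decreasing $\ell$-adic valuation at the current point. Each form is then a combination of basis forms whose valuations are at least its own.

*Case $\ell\le B$.* Keep $\ell'=\ell$, and start with $\eta=(1,\mathbf y)$ and $a_i=v_\ell(c_i)$. Let $D=\lceil\log_2\Delta\rceil$. Suppose that an interval $(g,g+D+1]$, with $g\in\mathbb N$, lies below some $a_i$ and contains no $a_j$ and no valuation of a form. Change $\eta$ by dividing by $\ell$ the values of those basis forms whose valuation exceeds $g$.

Every form of valuation above $g$ is thereby divided by $\ell$. Every other form changes by a number of valuation above $g$, and so keeps its valuation. Decrease each $a_i>g$ by one. This preserves all requirements. When no such interval remains, $a_i\le(|\Psi|+t)(D+1)$ for all $i$.

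*Case $\ell>B$.* Call the positive members of $\{1,v_\ell(c_1),\dots,v_\ell(c_t)\}$ *thresholds*. Let $a_i$ be the number of thresholds not exceeding $v_\ell(c_i)$. Let the *level* of a form be the number of thresholds not exceeding its valuation at $(1,\mathbf y)$. A non-zero form of level $j$ involves only basis forms of level at least $j$. It involves at least one of level exactly $j$, because $\ell\nmid\delta$.

Let $\ell'$ be the least prime above $B$ that has not yet been used as an $\ell'$. Define $\eta$ by

$$\psi_k(\eta)=(\ell')^{\mathrm{level}(\psi_k)}(\Delta+1)^k.$$

A sum $\sum n_k(\Delta+1)^k$ with coefficients $|n_k|\le\Delta$, not all zero, is non-zero and has absolute value below $B$. Hence the $\ell'$-adic valuation of each non-zero form at $\eta$ equals its level. This gives all requirements.

By the Chinese remainder theorem, choose a small natural vector $\mathbf y'$ with $y'_j\equiv\eta_j/\eta_0$ modulo $(\ell')^{\max a_i}$, simultaneously for all selected primes. Let $\mathbf x'=\mathbf x_0+P\mathbf y'$, and let $c'_i$ be the product of the numbers $(\ell')^{a_i}$. By $(*)$, divisibilities persist, and each non-divisibility persists at its selected prime. Primes above $B$ do not divide $\Omega$, and the exponents of the other primes have not grown. Hence $\gcd(c_i',\Omega)\mid c_i$. ∎

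**Proposition 8.** *There is an exponential $E$ such that a satisfiable normal clause has a small trim witness with $E$-bounded values.*

*Proof.* Take a small witness and a Lyndon word $z$ whose cube occurs in a value. We describe a step that makes the exponents of $z$ exponential. We then show that finitely many steps suffice.

*The unknowns.* Take the splitting induced by the single marker $(z,z)$. The upper system has $O(n)$ vertices, variables and open edges, and equations of constant length. The word $z$ is one of its letters.

Call a maximal non-empty power of this letter, in an upper value or in a core, a *stretch*. It is *inner* if it touches neither end of that word. Stretches of length $k$ correspond to maximal powers $z^{k+2}$ in the original words.

Subdivide the cores so that their non-inner stretches become separate edges. These edges and the letter edges labelled $z$ are the *$z$-edges*. By determinism, at most one $z$-edge leaves each vertex. A cycle of $z$-edges is *flexible* if it contains an open edge. Such an edge is a whole core, since a subdivision point inside a core meets only one $z$-edge.

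We introduce an unknown length for each non-inner stretch, except for the edges of flexible cycles. For each $k$, we introduce one unknown $\xi_k$ shared by all inner stretches of length $k$. Each vertex $q$ of a flexible cycle gets an unknown position $\theta_q$. Its present value is the distance along the cycle from some fixed vertex to $q$.

*The conditions.* Let $V$ be the number of vertices, and let $\Omega=(n+V)!$. The present values satisfy the following conditions, in which $c$ is the length of the flexible cycle concerned.

1. A length $\xi$ with present value $k$ satisfies $\xi=k$ if $k\le n^2$. Otherwise it satisfies $\xi>n^2$ and $\xi\equiv k\pmod\Omega$.
2. For each upper equation and each stretch of its value, the two sides give this stretch the same length. This is trivial for stretches that are inner in a variable of the right side. So there are only $O(n)$ non-trivial linear equations.
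3. On the run for a demand, each stretch is an inner stretch of a core or leads along $z$-edges from a vertex $q$ to a vertex $q'$. In the second case, we say that its length $\xi$ *uses* $(q,q')$. Let $\bar q$ be the first vertex on the way that equals $q'$ or lies on a cycle of $z$-edges. Let $D$ be the sum of the edge lengths from $q$ to $\bar q$. If $q'$ is on no such cycle, require $\xi=D$. Otherwise require $\xi\ge D$ and, if the cycle is flexible,
$$c\mid\xi-D-\theta_{q'}+\theta_{\bar q}.$$
4. On each flexible cycle, $c\nmid\theta_q-\theta_{q'}$ for $q\ne q'$, and $c\mid\theta_{q'}-\theta_q-1$ for each letter edge of the cycle from $q$ to $q'$.

Any other solution of these conditions, with new moduli $c'$, gives a witness. Types are preserved by condition 1 and F3, and equations by condition 2. Rebuild each flexible cycle by placing its vertices at the positions $\theta_q\bmod c'$. Redirect each of its cores to the next vertex in this cyclic order, with the appropriate length. By condition 4 the letter edges already lead to the next vertex, so we merely permute the targets of the cores. The demands hold by condition 3, together with condition 1 on the cycles that are not flexible.

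Now apply Lemma 5 with the old lower solution, and undo the subdivision. The resulting graph is deterministic, and has the old numbers of vertices and edges. Edges whose labels do not contain $z$ are unchanged.

*A small solution.* There may be very many $\xi_k$, so we select polynomially many. Select those with $k\le n^2$, and those that occur in a non-trivial equation of condition 2 or an equation of condition 3. There are at most $V^2$ of the last kind. Also, for every two pairs of vertices, equal or not, select one $\xi_k$ that uses both, if there is one.

Apply Lemma 7 to the conditions that involve no unselected $\xi_k$. Slack variables express the inequalities and the congruences modulo $\Omega$.

An unselected $\xi_k$ is subject only to lower bounds and congruences. Any two of its congruences from condition 3 are compatible, since a selected unknown satisfies both. Each of them is also compatible with $\xi_k\equiv k\pmod\Omega$. Indeed, let the selected $\xi_j$ use the same pair. Then $j\equiv k\pmod c$, and the new value of $\xi_j$ is congruent to $j$ modulo $\Omega$. That value is therefore congruent to $k$ modulo $\gcd(c',\Omega)$.

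Pairwise compatible congruences have a common solution. Give $\xi_k$ the least one that meets the lower bounds. All exponents of $z$ in the values are now below an exponential bound $E_0$ that depends only on $n$. If there is no flexible cycle, no length has grown, by the last claim of Lemma 7.

*Termination.* Order the Lyndon words by length and then lexicographically. Always treat the first $z$ for which $z^{E_0}$ occurs in a value.

If a step has a flexible cycle, then afterwards some edge label contains $z$ and is a factor of a power of $z$. A power of a Lyndon word contains no later Lyndon word. Moreover, a step for $z$ creates no new factor that avoids $z$. It follows that the treated words strictly increase, and that the edge just mentioned is never changed again. Different steps give different edges in this way. So at most $m$ steps have a flexible cycle.

Every other step decreases the total length of the values. The process therefore ends, with $(E_0+1)$-bounded values. Lemma 4 makes the witness trim. ∎

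## 6 Generating witnesses with short pieces

Consider a solution $\sigma$, by non-empty words, of equations of the form $\mu=\nu\nu'$. The *cut* of such an equation is the gap of $\sigma(\mu)$ after $|\sigma(\nu)|$ letters. The equation *links* each inner gap of $\sigma(\nu)$ or $\sigma(\nu')$ with the corresponding gap of $\sigma(\mu)$. A gap is *fixed* if a chain of links connects it to a cut.

The fixed gaps divide the values into *pieces*. Each equation matches the pieces of its two sides, and these matchings generate *classes* of pieces. All of this depends only on the lengths of the values. If we replace each piece by a word that depends only on its class, the equations remain true.

**Lemma 9.** *There are at most as many classes as variables. A factor with a fixed gap strictly inside has an occurrence across a cut.*

*Proof.* If a piece starts at a fixed gap, move it along a chain of links until it starts at a cut. There it is matched with the first piece of a variable. This gives the first claim. For the second, move the factor along such a chain. Each move is possible unless the factor already crosses a cut, and at the end of the chain it does. ∎

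We want to shorten the long pieces. A piece may be read from many states, and deleting part of it would change where these runs end. We will instead make most of the runs leave the graph, and then reconnect them to their old ends. The next lemma finds a place to do so. With $E$ from Proposition 8, put

$$K=2^{n^2}(m(E+1))^{2m},\quad R_0=(E+1)K+2,\quad R=(E+2)R_0+1,\quad N_0=R^{3m+1}.$$

These numbers are exponential.

**Lemma 10.** *Let $G$ be deterministic, with at most $m$ vertices and $m$ edges and with $E$-bounded labels. Let $w$ have length $N_0$ and be readable from every state in a set $Q$. Suppose that at most $2m$ of these runs visit a vertex. For any type $\kappa$, there is a prefix $w_0v_1\cdots v_{E+1}$ of $w$, with all $v_i$ non-empty, such that $\kappa\rho(w_0v_i)=\kappa\rho(w_0)$ for all $i$, and every state $q\in Q\cdot w_0$ is of one of two kinds:*

- busy: *$q\cdot v_i=q$ for all $i$;*
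- idle: *$q$ is an inner state, more than $(E+1)|v_1\cdots v_{E+1}|$ letters from the end of its edge.*

*At most $2m$ of these states are busy.*

*Proof.* Consider the events "run $i$ visits a vertex" and "some run traverses the edge $e$ completely". At most $3m$ of them occur. Start with the window $w$ and divide it into $R$ equal parts. If an event occurs in the window but not in one of the parts, make that part the window and repeat. This happens at most $3m$ times. In the final window, every event that occurs at all occurs in each of the $R$ parts.

Call a run *active* if it visits a vertex in this window. If no run is active, choose the first gap of each part. Otherwise let $e$ be a longest edge traversed completely in the window, and let $\ell$ be its length. In each part choose a traversal of $e$, and choose in it the gap given by one fixed critical factorization of the label.

Consider the chosen gaps in parts $2,\dots,R_0$. An active run visits vertices in the first and last parts. So at these gaps it is at a vertex or inside an edge of length at most $\ell$. The label of $e$ has least period at least $\ell/E$. By Lemma 3, at most $E$ inner states of each such edge are possible.

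At a chosen gap, record the states of the active runs and the product of $\kappa$ with the type of the prefix read so far. There are at most $K$ different records, so $E+2$ of the gaps have the same one. These gaps define $w_0,v_1,\dots,v_{E+1}$.

The active runs give busy states. The other runs stay inside their edges until the end of the window, which is more than $(E+1)R_0$ parts away. They give idle states. ∎

**Proposition 11.** *There are exponential $E'$ and $N$ such that a satisfiable normal clause has a small trim witness whose values are $E'$-bounded and whose pieces are shorter than $N$.*

*Proof.* Start with the witness $(\sigma,G)$ of Proposition 8. Its labels are $E$-bounded because it is trim. Number the classes whose words have length at least $(E+2)N_0$ by $b=1,2,\dots$. There are at most $n$ of them. The other classes will not be changed.

*Shortening a word.* Let $w$ be the word of class $b$. We maintain words $\alpha,\beta$ with $\rho(\alpha\beta)=\rho(w)$ and the following invariant. For each state $q$ from which $w$ is readable, either $q\cdot\alpha\beta=q\cdot w$, or the attempt to read $\alpha$ from $q$ gets stuck at an inner state. Let $Q$ be the set of states $q\cdot\alpha$ that arise in the first case.

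Initially $w=\alpha\beta$, cut at a marker of radius $N_0$ with $|\alpha|\le(E+1)N_0$. Such a marker exists by Lemma 1. By Lemma 3, $Q$ contains at most one of the last $N_0$ inner states of each edge. So at most $2m$ runs from $Q$ visit a vertex within $N_0$ letters.

In one round, apply Lemma 10 to the first $N_0$ letters of $\beta$, with $\kappa=\rho(\alpha)$. Choose two words $u,v$ among the $v_i$ that do not commute. We check below that they exist. Replace $\alpha$ by $\alpha w_0v^{E+1}$, and delete $w_0$ from the start of $\beta$.

Busy states are unaffected by the insertion. Runs from idle states get stuck inside their edges, since no label contains $v^{E+1}$. Hence the invariant holds, and now $|Q|\le2m$. Finish the round by replacing $\beta$ with a shortest word that preserves the invariant and the type of $\alpha\beta$. Start another round if $|\beta|\ge N_0$.

In every round after the first there is an idle state, since otherwise $v_1$ could be deleted from $\beta$. Thus $Q$ shrinks, and there are at most $2m+1$ rounds. Also, $v_1\cdots v_{E+1}$ is always a factor of $w$ or of a label. It is therefore $E$-bounded, so the $v_i$ cannot all commute.

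Two runs that get stuck at the same state after the same number of letters came from the same idle state. They therefore have the same intended end $q\cdot w$.

Put $N_1=(2m+3)(E+2)N_0$ and $\Gamma=(E+10)N_1$. With $u,v$ from the last round, replace the pieces of class $b$ by

$$w_b=\alpha\,s_b\,\beta,\qquad s_b=vu\,(uv)^{j}\,vu,$$

where $j$ is chosen so that $b\Gamma\le|(uv)^j|<b\Gamma+N_1$. We call $s_b$ the *signature* and $(uv)^j$ its *middle*. The parts of $w_b$ before and after the middle, and the word $uv$, have length at most $N_1$. Reading the signature changes neither $\rho(\alpha)$ nor any state of $Q$. So the new values satisfy the equations and types. Choose an exponential $N$ larger than $(E+2)N_0$ and all $|w_b|$.

*Signatures occur only where they were placed.* Extend the middle of $s_b$ in both directions as far as its least period continues. Since $uv\ne vu$, this extension stops inside $s_b$. Its length lies in $[b\Gamma,b\Gamma+3N_1)$.

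Take any occurrence of $s_b$ in a new value. Its middle overlaps the middle of a placed signature in at least $2N_1$ letters. Otherwise, removing $3N_1$ letters at each end of it would leave a word inside a sequence of unchanged pieces. This would be a factor of an old value, with period at most $N_1$ and length above $EN_1$, which is impossible.

By the theorem of Fine and Wilf, the two middles have the same least period, and hence the same extension. The length of the extension determines $b$, and its position determines the position of the signature. So the two occurrences coincide.

*Reconnecting the runs.* Suppose that the old word $w$ of class $b$ is readable from $q$, and that reading $w_b$ from $q$ gets stuck at $q'$ with unread suffix $t$. We add a path labelled $t$ from $q'$ to $q\cdot w$.

Each such $t$ contains its signature. By the claim just proved, one of these suffixes can be a prefix of another only if they are equal and belong to the same class. In that case, if they are attached to the same state, their intended ends agree. Hence the paths attached to $q'$ can be merged along common prefixes without conflict. The graph remains deterministic, and every new piece leads where the old one led. So the new values have a model, and Lemma 4 gives a small trim witness.

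*The bounds.* Chains of links carry over to the new values. So the boundaries of the substituted pieces are still fixed, and all pieces are shorter than $N$.

Suppose that $g^k$ occurs in a new value, with $g$ non-empty. If it contains no complete $w_b$, then removing $N$ letters at each end leaves an old factor. Hence $k\le E+2N$.

Otherwise $g^k$ contains at least $k-N$ occurrences of some $w_b$, at successive distances $|g|$. All of them are substituted pieces. The segments from the start of one to the start of the next are equal words. The changed pieces lie at the same positions in each segment, since their signatures identify them. Restoring the old pieces therefore gives a power with exponent at least $k-N-1$ in an old value. Hence $k\le E+N+1$.

In both cases $k\le E+2N$, so we can take $E'=E+2N+1$. ∎

## 7 Controlling the splitting rule

From now on, we write $E$ for the bound $E'$ of Proposition 11. A solution of a flat system, with chosen runs, is *$(s,N)$-tame* if

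1. its values are $E$-bounded,
2. every open edge lies on a chosen run, and
3. there are at most $n$ intervals in the values, each of at most $s$ letters, such that every factor of length at least $N$ of a value has an occurrence that meets one of them.

The witness of Proposition 11 is $(1,N)$-tame. By Lemma 9, we can take as intervals the letters that follow the cuts.

Given a tame solution and a radius $d\ge N$, we choose markers as follows. Take the $(E+2)d$ letters immediately to the left of each interval and those immediately to the right, where they exist. Choose one marker in each of these words by Lemma 1. This gives at most $2n$ markers. Put $\Lambda=2(E+2)d+s$.

**Lemma 12.** *Every factor of length $\Lambda$ of a value has a marked gap. In the induced splitting, all lower values and labels are shorter than $\Lambda$. The upper solution is $(s',1)$-tame for $s'=s+4n+2$, and its alphabet has at most $ns'$ letters.*

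*Proof.* A factor of length $\Lambda$ has an occurrence that meets an interval. This occurrence covers one of the words from which a marker was chosen. The bound on the lower words follows by Lemma 6.

The first two conditions of tameness pass directly to the upper solution. For each old interval, take the blocks that meet it when they are extended by $d$ letters on both sides. They form an interval of an upper value. The gaps between them lie in the old interval or less than $d$ away from it. By Lemma 3 there are at most $s+1+4n$ such gaps.

Now take a non-empty factor of an upper value. Expand it, and include the $d$ letters on each side. This word has an occurrence that meets an old interval, and it has the same blocks there. So the upper factor has an occurrence that meets a new interval. Factors of length one give the bound on the alphabet. ∎

The control applies (Split) repeatedly to the upper system, and chooses the radius each time. The *first step* uses $d=N$. After that, as long as there are open edges, let $\ell$ be the least length of their labels, and let $T=2n(4(E+2)+s)$.

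- If $\ell\le T$, take a *short step* with $d=\ell$.
- If $\ell>T$, take a *long step* with $d=\lfloor(\ell-s)/(2(E+2))\rfloor$.

**Proposition 13.** *Starting from the witness of Proposition 11, this control ends after at most $2m+1$ steps. All systems that it produces have polynomial size.*

*Proof.* The number of open edges of the upper system never grows. In a short step, the shortest open label has no marked gap, so this number falls.

In a long step, $\ell<(4(E+2)+s)d$. By Lemma 3, the shortest open label has at most $T$ marked gaps. So either that edge has no core, or the next step is short. This bounds the number of steps.

The numbers of upper variables, equations and demands never grow. By Lemmas 6 and 12, each step adds at most $m(4n+2)$ vertices, adds at most $8n+2$ letters to each equation, and increases $s$ by $4n+2$. The alphabets therefore stay polynomial, and so do the sets of letter edges and the lower systems. ∎

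It remains to test the lower systems. The one from the first step needs the most care. Its words have exponential length, but they need not have short descriptions. We avoid storing its edge labels by passing to a different model.

Choose a positive length and a first letter for each edge, with different letters for edges that have the same source. The *counting graph* replaces each edge by a chain of that length. The first step of the chain reads the chosen letter, and every later step reads any feature. This graph is deterministic. It contains all runs of any graph with the same shape, lengths and first letters. The next lemma shows that only a few runs have to be recorded.

**Lemma 14.** *Every non-empty word $w$ has a factorization $g_1^{j_1}\cdots g_t^{j_t}$, with $t=O(1+\log|w|)$, that has the following property in every graph. For each $i$ and each edge, the runs on $w$ begin a displayed copy of $g_i$ at only $O(1)$ of the last $|g_i|$ inner states of that edge.*

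*Proof.* If $|w|<8$, use single letters. Otherwise let $d=\lfloor|w|/8\rfloor$, so that $|w|<16d$. Let $\pi$ be the least period of the prefix of length $4d$.

If $\pi\ge d$, write $w=ug$, cutting at a critical factorization of that prefix. By Lemma 3, the states of an edge at which $g$ begins are at least $d$ apart. Continue with $u$.

If $\pi<d$, write $w=uz^jv$, where $z$ is the Lyndon conjugate of the first $\pi$ letters, $|u|<\pi$, and $j$ is maximal. Then $j\ge3$ and $(j-1)\pi>d$. Use

$$w=(uz)\,z^{j-2}\,(zv),$$

and continue with $uz$. Since $(z,z)$ is a marker, the starting states of the middle copies of $z$ are at least $\pi$ apart. So are those of $zv$, and this suffices if $|v|<\pi$.

Suppose that $|v|\ge\pi$, and take two starting states of $zv$ on one edge that are at most $d$ apart. The word between them is a suffix of $z^{j-1}$ that begins with $z$, so it is a power of $z$. It is also prefix-comparable with $zv$, so it equals $z$. Thus any $d$ consecutive states contain at most two starting states.

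In both cases the remaining prefix has length at most $|w|/2$. ∎

**Lemma 15.** *There is a nondeterministic test for a lower system of a first step, using space polynomial in its size and in $\log\Lambda$, with the following properties. If the test accepts, then some non-empty words satisfy the equations and types, and satisfy the demands in a counting graph. It can accept whenever the system has a solution with a deterministic graph and with non-empty values and labels shorter than $\Lambda$.*

*Proof.* The equations contain no letters. Bring them into the form $\mu=\nu\nu'$ by adding and identifying variables. Guess a counting graph and positive lengths for the variables, all in binary, and check that the lengths satisfy the equations.

The lengths determine the pieces and their classes. These can be computed in polynomial space, by reachability among positions written in binary. By Lemma 9 there are polynomially many classes.

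For each class, guess the lengths and exponents of a factorization as in Lemma 14, and check the total length. For each factor $g_i$, guess a type and a polynomially long list of pairs of states. Verify that some word of this length and type leads from $q$ to $q'$ in the counting graph, for every listed pair $(q,q')$. This is done by guessing the word letter by letter while following all listed runs.

Any such words satisfy the equations. To check the types, scan the factors of each value and multiply their types. To check a demand, scan its value while keeping the current state. At a factor $g_i$, either use a listed pair, or advance by $|g_i|$ from an inner state that is at least $|g_i|$ letters from the end of its chain. Both moves are valid in the counting graph. This proves the first property.

For the second, take the actual lengths and first letters, and factor the actual pieces by Lemma 14. List those runs of factors, within runs on the whole piece, that begin at a vertex or among the last $|g_i|$ inner states of an edge. These lists have polynomial length, and all checks succeed. ∎

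**Theorem 16.** *Satisfiability of arbitrary clauses, over interpretations that may contain cycles, is PSPACE-complete. The same holds for Boolean combinations of constraints, with all variables read existentially.*

*Proof.* Non-emptiness of an intersection of regular languages is PSPACE-hard, both for automata and for regular expressions [14, 17]. It is expressed by $\mu\mathbin{\dot\in}fL_1\land\dots\land\mu\mathbin{\dot\in}fL_k$, for any feature $f$. This clause is prime in the sense of [3], that is, it is an input clause of the algorithm given there.

For the upper bound, guess a normal clause by Lemma 2, and guess the shape of a small witness. Then guess between $1$ and $2m+1$ applications of (Split), each after the first applied to the preceding upper system, within the size bound of Proposition 13. Accept if all the following tests succeed.

1. The last upper system has no open edges and is solvable. Its types and demands are regular constraints, so F1 decides this.
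2. The first lower system passes the test of Lemma 15, with $\Lambda=2(E+2)N+1$.
3. Every other lower system passes one of two tests.
   - **(a)** Guess straight-line programs of polynomial size for all values and labels. Check the equations, types and demands letter by letter.
   - **(b)** For each demand $q[\mu]q'$, guess a sequence $e_1,\dots,e_j$ of at most $8n+6$ open edges. Treat open edges as non-empty variables, and replace the demand by $\mu=\nu_0e_1\nu_1\cdots e_j\nu_j$. Each new variable $\nu_i$ must label a run along letter edges between the appropriate vertices. This is a regular constraint, so F1 applies.

All tests use polynomial space.

Suppose that they succeed. Repeated use of Lemma 5 gives a solution of the first upper system. Apply Lemma 5 once more, with the counting graph as $H$. Each core starts at its own new vertex, from which no edge of $H$ leaves. The resulting graph is therefore deterministic. All values are non-empty, and the first-order variables are distinct vertices. So the normal clause is satisfiable.

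Conversely, suppose that it is satisfiable. Take the witness of Proposition 11, and make the guesses that the control prescribes. Test 1 succeeds by Lemma 6, and test 2 by Lemmas 12 and 15.

After a short step, the lower words have exponential length by Lemma 12. The lower values and open labels are factors of the values of an $(s,1)$-tame solution. Each therefore has at most $n(s+j)$ different factors of length $j$. By F5, test 3(a) succeeds.

In a long step, $\Lambda\le\ell$, so every old open label has a marked gap. No lower value has one. Hence the run for a lower demand traverses no old open edge completely, and it meets such edges only at its beginning and its end. Each old open edge has at most $4n+3$ parts. So test 3(b) succeeds.

The problem is thus in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. ∎

The existential reading of path variables matters. In Theorem 16, $\neg x[\mu]y$ speaks about one chosen path. Negating a whole uncertainty $xLy$ quantifies over all paths in $L$, and feature terms with that kind of negation have an undecidable satisfiability problem [1].
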